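# Recurrent Graph Neural Networks and Global Activation: Lower Bounds for Exact Circuit Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Barlag et al. simulate recurrent arithmetic circuits over the reals by recurrent graph neural networks (GNNs). When the activation function is applied to all features at once, their simulation needs circuits in *predecessor form*, and they ask whether this is necessary. We show that it is for the logistic sigmoid, $\tanh$, $\exp$, $\sin$ and $\arctan$.

Let $\sigma$ be one of these functions, and consider networks that apply $\sigma$ globally and otherwise use arithmetic and sign tests. No such network that halts on all inputs decides whether $y>\sigma(x)$, whichever fixed graph carries the input, even with both inner and outer recurrence. If features may be exempted from activation, then deciding $y>\sigma(x_0)+\sum_{i=1}^k x_i\sigma(x_i)$, for $k\ge1$, requires $k$ exempt features already in the first activation layer. This is tight for increasing $\sigma$.

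For ReLU, GELU, SiLU and softplus, in contrast, predecessor form is no restriction. With division available, we classify all activations that are rational functions of $u$ and $e^u$ with nowhere vanishing denominator. The lower bounds concern exact computation. They rest on Ax's theorem on exponentials and use no conjecture.

## 1 Introduction

Graph neural networks compute on graphs whose nodes carry real features. In each layer a node combines its feature with those of its neighbours, and an activation function is then applied at every node. The power of this model has been described by logics (Barceló et al. 2020) and by Boolean circuits (Grohe 2023). Networks that repeat their layers have been related to fixpoint logics (Pflueger, Tena Cucala, and Kostylev 2024).

Barlag et al. (2024; 2026) compare GNNs with arithmetic circuits over the reals, in which the activation function $\sigma$ becomes a gate type. The two models use $\sigma$ differently. A circuit applies it *locally*, to values of its choice. A GNN applies it *globally*, to everything it has stored.

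Accordingly, Barlag et al. (2026) give two simulations of recurrent circuits by networks that repeat their layers. Their Theorem 4 covers all circuits, but puts $\sigma$-gates inside the nodes. Their Theorem 5 uses $\sigma$ as an ordinary activation function, but covers only circuits in *predecessor form*. They leave open whether this restriction can be relaxed.

The restriction may look technical. The sigmoid is injective, so applying it loses no information. The network also has unbounded time, arbitrary real constants, and a graph tailored to the circuit.

**Our contributions.** We show that these resources do not suffice. The lower bounds hold for activations of *exponential type*, such as the sigmoid, $\tanh$, $\exp$ and $\sin$, and the first two also for those of *logarithmic type*, such as $\arctan$. They concern networks that halt on all inputs, use activations of one type, and perform only algebraic operations and sign tests between activations.

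1. *One local gate cannot be simulated.* No network with global activations of the type of $\sigma$ decides $y>\sigma(x)$. The same holds for $y>\varphi(\bar x)$ whenever $\varphi$ is a non-algebraic function built from $+$, $\times$ and $\sigma$ (Theorem 1).
2. *Exempting a few features does not help.* An explicit constant-depth circuit with $k+2$ inputs forces $k$ features to bypass the first activation layer, even if the network may use $\sigma$ locally ever after. For increasing $\sigma$, exempting $k$ features per layer suffices to decide the sign of its output (Theorem 2).
3. *Activation can also destroy arithmetic.* A network with only outer recurrence, whose circuits use $+$, $\times$ and sign, cannot decide $y>x^{\max(1,\lceil x\rceil)}$ if it has a global activation layer of exponential type. A recurrent circuit without activation gates does decide it (Theorem 3).

On the positive side, predecessor form can be reached with polynomial overhead for ReLU, ELU, GELU, SiLU and softplus (Theorem 4). If division is available and $\sigma$ is a non-constant rational function of $u$ and $e^u$ with nowhere vanishing denominator, the form can always be reached exactly when $\sigma$ is not a rational function of $e^u$ alone (Theorem 5).

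**Comparison to previous work.** The closest result is Lemma 1 of Barlag et al. (2026): a network with a fixed number of activation layers cannot output an unbounded tower of exponentials. That circuit can be put in predecessor form, so it does not address the question above. Our first bound uses a single $\sigma$-gate, allows unboundedly many activation layers, and asks for only one output bit.

An exempt feature is a skip connection. Mijoski and Karbevski (2026) study when a bias-free feedforward network can absorb a skip connection exactly, for homogeneous, gated, ReLU and GELU activations. They compare real-valued functions and allow linear maps between activations. We compare decision regions and allow unbounded algebraic computation between activations. The identity $\sigma(u)-\sigma(-u)=u$, which underlies most examples for Theorem 4, is well known and is used in their paper too.

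Transcendence theory was applied to GNNs by Khalife and Basu (2023) and, assuming Schanuel's conjecture, by Kojelis and Lutz (2026). Both show that networks can distinguish graphs. The latter alternate between linear and algebraic independence from layer to layer, as we do. We work with functions instead of numbers, so the theorem of Ax (1971) replaces the conjecture.

Two further tools are classical. Lemma 4 is a form of the structure theory of elementary functions (Risch 1979). Examining a generic boundary point is a standard method for computation trees (Bürgisser, Clausen, and Shokrollahi 1997). For other lower bounds on computing with exponentials and logarithms, see Grigoriev, Singer, and Yao (1995).

**Organisation.** Sections 2 and 3 define the circuits and networks. Section 4 states the results with proof sketches. Full proofs are in the appendix.

## 2 Circuits and Activation Functions

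We use the models of Barlag et al. (2026). An *arithmetic circuit* has inputs, real constants, and addition and multiplication gates of unbounded fan-in. The class $\mathrm{FAC}^i_{\mathbb R}$ is given by circuit families of polynomial size and depth $O((\log n)^i)$. The notation $\mathfrak F[\mathcal A]$ adds unary gates for the functions in $\mathcal A$. The class $\mathfrak F_s$ adds the gate $\operatorname{sign}$, which is $1$ on positive numbers and $0$ elsewhere.

When we allow division, we do so through the gate
$$\tau(u)=u+u^{-2}\quad(u\neq0),\qquad \tau(0)=0 .$$
It is interchangeable with a reciprocal gate, since $1/u=u(\tau(u)-u)$. Throughout, $\mathfrak F$ is $\mathrm{FAC}^i_{\mathbb R}$ or $\mathrm{FAC}^i_{\mathbb R}[\tau]$ for some $i$.

A *recurrent circuit* evaluates an underlying circuit repeatedly. Its *memory gates* are the inputs and some auxiliary gates with fixed initial values. After each iteration, every memory gate takes the value of a designated predecessor. The run ends when a halting function, applied to the iteration number and the values of designated *halting gates*, returns $1$. In a $\mathrm{rec}[\mathfrak F_s]\text{-}\mathfrak F[\mathcal A]$ family, the underlying circuits are $\mathfrak F[\mathcal A]$-circuits and the halting functions have $\mathfrak F_s$-circuits.

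**Definition 1** (after Barlag et al. 2026). A recurrent circuit is in *predecessor form* if:

- all paths from memory gates to a given gate have the same length, called its *level*;
- all gates on a level have the same type;
- the halting gates and the predecessors of memory gates come after the last level of unary function gates.

Our lower bounds apply to the following functions.

**Definition 2.** Let $\sigma\colon\mathbb R\to\mathbb R$ be non-constant.

- It is of *exponential type* if $\sigma(u)=R(e^{q_1(u)},\dots,e^{q_r(u)})$. Here the $q_j$ are complex polynomials, and $R$ is a complex rational function whose denominator does not vanish at these points.
- It is of *logarithmic type* if $\sigma(u)=c_0+\sum_{j=1}^r c_j\log q_j(u)$. Here $c_j\in\mathbb C$, the $q_j$ are complex polynomials without real zeros, and the logarithms are continuous in $u$.

*Example 1.* The sigmoid $1/(1+e^{-u})$, $\tanh$, $\exp$, $\sin$ and $e^{-u^2}$ are of exponential type. The function $\arctan u=\frac1{2i}(\log(1+iu)-\log(1-iu))$ is of logarithmic type.

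Our upper bounds apply to functions whose effect can be undone.

**Definition 3.** A function $\sigma$ is *transparent* if there are real polynomials $p_1,\dots,p_r,Q$ such that
$$Q\bigl(\sigma(p_1(u)),\dots,\sigma(p_r(u))\bigr)=u\quad\text{for all }u\in\mathbb R .$$
It is *transparent with division* if this holds for a rational function $Q$ whose denominator does not vanish at these points.

*Example 2.* ReLU, GELU, SiLU and softplus satisfy $\sigma(u)-\sigma(-u)=u$. Leaky ReLU and ELU satisfy $\sigma(u^2+u+1)-\sigma(u^2+1)=u$. Also $\tau(u)-\tau(-u)=2u$. So all these functions are transparent.

## 3 Network Model

### 3.1 Recurrent Circuit Graph Neural Networks

Layer $\ell$ of a *circuit GNN* (C-GNN) updates the feature of each node $v$ by
$$h_v\leftarrow\sigma^{(\ell)}\Bigl(C^{(\ell)}\bigl(h_v,\{\!\{h_w: w\text{ adjacent to }v\}\!\}\bigr)\Bigr).$$
The *node circuit* is chosen from the family $C^{(\ell)}$ by the degree of $v$, and $\sigma^{(\ell)}$ may be the identity. With *outer recurrence*, the layers repeat periodically until a halting function of the layer number and all features returns $1$. With *inner recurrence*, the node circuits are themselves recurrent.

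A C-GNN has *global activations* if its node circuits and all its halting functions use only the gates of $\mathfrak F_s$. We allow features of any finite dimension, with $\sigma^{(\ell)}$ acting coordinatewise. An $\mathfrak F_s$-circuit may read the final features and return a *label* in $\{0,1\}$; by default the label is $0$.

We also consider a relaxation in which a layer may *exempt* some feature coordinates from its activation. Exempt coordinates are counted over the whole graph.

An *encoding* of $\mathbb R^n$ is a fixed graph in which each initial feature coordinate is an input variable or a real constant. For a fixed circuit, the logspace encodings of Barlag et al. (2026) have this form.

### 3.2 Programs with Bounded Bypass

We prove the lower bounds in a stronger model without locality, symmetry or size constraints.

An *algebraic operation* is a real-analytic function $h$ on an open subset of some $\mathbb R^m$ with $P(\bar v,h(\bar v))=0$ for a non-zero polynomial $P$. Examples are constants, addition, multiplication, division and square roots of positive numbers.

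**Definition 4.** A *program* on $\mathbb R^n$ is a rooted, possibly infinite tree of instructions. It acts on a finite list of real values, initially the inputs. An instruction does one of the following.

1. It appends the result of an algebraic operation on values in the list.
2. It branches on whether a value is negative, zero or positive.
3. It performs an *activation step*. The list is replaced by $\sigma_1(v_1),\dots,\sigma_r(v_r)$, for some values $v_j$ in it, together with some old values that are *kept*.
4. It halts, and outputs the list and a fixed label in $\{0,1\}$.

The program is *total* if it halts on every input, with all operations defined along the way. It is of exponential or logarithmic type if all its activation functions are. Its *bypass width* is the supremum of the numbers of values kept in its activation steps.

A local $\sigma$-gate is an activation step that keeps everything.

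**Lemma 1.** *A C-GNN with global activations, run on an encoding, is a program. Its activation steps are the layers with non-identity activation, and they keep only the exempt coordinates. A circuit in predecessor form from a $\mathrm{rec}[\mathfrak F_s]\text{-}\mathfrak F[\mathcal A]$ family is a program of bypass width $0$ with activations in $\mathcal A$.*

*Proof.* Unroll all iterations. A sign gate or $\tau$-gate is a branching followed by an algebraic operation. Layer and iteration numbers are constants at each node of the tree. After an activation layer, a network uses only the new features. After a level of $\mathcal A$-gates, a circuit in predecessor form uses only the values of that level and constants. ∎

**Definition 5.** A total program *fails on* $f\colon\mathbb R^n\to\mathbb R$ if there is a non-empty open set of inputs $\bar z$ on which its label differs from $\operatorname{sign}f(\bar z)$ and $f(\bar z)$ is not among its outputs.

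Failure rules out deciding $f>0$. It also rules out simulation in the sense of Barlag et al. (2026), which requires $f(\bar z)$ to occur among the final features.

## 4 Limits of Simulating Circuits with Recurrent GNNs

### 4.1 Overview of Results

Table 1 shows where predecessor form is needed. Theorem 2 measures how far global activation must be weakened in those cases. Theorem 3 concerns circuits that have no activation gates at all.

| Activation | Predecessor form | |
|---|---|---|
| sigmoid, $\tanh$, $\exp$, $\sin$, $e^{-u^2}$, $\arctan$ | necessary | Cor. 1 |
| ReLU, leaky ReLU, ELU, GELU, SiLU, softplus | can always be reached | Thm. 4 |
| Mish | can always be reached with division | Thm. 5 |

*Table 1: The role of predecessor form in simulations with global activations.*

### 4.2 Lower Bounds for Global Activation

**Networks without exempt features.** Call $\varphi\colon\mathbb R^d\to\mathbb R$ *algebraic* if $P(\bar x,\varphi(\bar x))=0$ identically for some non-zero polynomial $P$.

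**Theorem 1.** *Let $\varphi\colon\mathbb R^d\to\mathbb R$ be computed by a non-recurrent circuit with $+$, $\times$ and activation gates that are all of exponential type or all of logarithmic type. If $\varphi$ is not algebraic, then every total program of that type with bypass width $0$ fails on $y-\varphi(\bar x)$. This applies in particular when $\varphi$ is a single function of that type.*

*Proof Sketch.* Before the first activation, the available values satisfy the same polynomial relations on the surface $y=\varphi(\bar x)$ as in the surrounding space. By Ax's theorem, an activation step that keeps nothing preserves this property. So no test detects the surface at a generic point. ∎

The algebraic case must be excluded, since $\varphi$ is then an algebraic operation. Transcendence of the boundary is not the obstacle by itself: one global $\exp$ layer decides $e^x+e^y>1$.

Together with Lemma 1, the theorem answers the question of Barlag et al.

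**Corollary 1.** *Let $\sigma$ be of exponential or logarithmic type. Consider a C-GNN with inner and outer recurrence, whose global activations are the identity or of the type of $\sigma$, and any encoding of $\mathbb R^2$ on which it always halts. The network does not decide $y>\sigma(x)$, and on some inputs $y-\sigma(x)$ is not among its final features. Hence predecessor form cannot be dropped from Theorem 5 of Barlag et al. (2026).*

**Networks with exempt features.** For $k\ge1$ let
$$f_k(x_0,\dots,x_k,y)=y-\sigma(x_0)-\sum_{i=1}^k x_i\,\sigma(x_i).$$
This function has circuits of size $O(k)$ and constant depth.

**Theorem 2.** *Let $\sigma$ be of exponential or logarithmic type, and let $k\geq 1$.*

*(a) Suppose that, on every branch of a total program of the type of $\sigma$, the first activation step keeps fewer than $k$ values. Then the program fails on $f_k$, however many values later steps keep.*

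*(b) If $\sigma$ is strictly increasing, then $f_k>0$ is decided on a suitable encoding by a five-layer C-GNN with scalar features and global activations $\sigma$ and $\mathrm{id}$ that exempts at most $k$ nodes per layer.*

*Proof Sketch.* The first relation that holds only on the surface $f_k=0$ can involve the kept values, but only *one* combination of the values that were activated in the first step. It thus involves at most $k$ algebraic functions of the input. A rank computation shows that $k$ such functions are too few. For (b), keep $x_1,\dots,x_k$, and apply $\sigma$ to both sides of the inequality before comparing them. ∎

For strictly increasing $\sigma$ of either type, the sets decided with bypass width $0,1,2,\dots$ therefore form a strict hierarchy.

**Circuits without activation gates.** Let
$$f_{\mathrm{pow}}(x,y)=y-x^{\max(1,\lceil x\rceil)} .$$
A recurrent circuit computes it with one auxiliary gate $c$, initially $1$. Each iteration retains $x$ and $y$, computes the output $y-cx$, and replaces $c$ by $cx$. The circuit halts in the first iteration $i$ with $i\ge x$.

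**Theorem 3.** *Let $\mathfrak F=\mathrm{FAC}^i_{\mathbb R}$. Consider a C-GNN with only outer recurrence and no exempt features, whose global activations are the identity or of exponential type. Suppose that some layer has a non-identity activation. Then the network fails on $f_{\mathrm{pow}}$ under every encoding on which it always halts.*

*Proof Sketch.* Only polynomials of bounded degree are computed before the first activation. They do not detect the curve $y=x^m$ for large $m$. The argument for Theorem 2 shows that nothing computed afterwards does either. ∎

So a sigmoid network of this kind can simulate this circuit only by never using its sigmoid. In particular, the identity cannot be removed from the activations allowed in Theorem 5 of Barlag et al. (2026).

### 4.3 Reaching Predecessor Form

**Theorem 4.** *Let $\mathcal A$ be a finite set of transparent functions. Then every $\mathrm{rec}[\mathfrak F_s]\text{-}\mathfrak F[\mathcal A]$ family is equivalent to such a family in predecessor form. For $\mathfrak F=\mathrm{FAC}^i_{\mathbb R}[\tau]$, transparency with division suffices.*

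*Proof Sketch.* Sort the gates into levels by type, and use Definition 3 to carry values across activation levels. ∎

For these activations, Theorem 5 of Barlag et al. (2026) thus applies to all circuit families. With division, our upper and lower bounds meet on a class containing the sigmoid, $\tanh$, SiLU and Mish, where Mish is $u\,\frac{(1+e^u)^2-1}{(1+e^u)^2+1}$.

**Theorem 5.** *Let $\mathfrak F=\mathrm{FAC}^i_{\mathbb R}[\tau]$. Let $\sigma(u)=A(u,e^u)/B(u,e^u)$ be non-constant, where $A,B$ are coprime real polynomials and $B(u,e^u)$ has no real zero. The following are equivalent.*

1. *Every $\mathrm{rec}[\mathfrak F_s]\text{-}\mathfrak F[\sigma]$ family is equivalent to such a family in predecessor form.*
2. *At least one of $A$ and $B$ depends on its first variable.*

*Proof Sketch.* If (2) fails, then $\sigma$ is of exponential type and Theorem 1 applies. If (2) holds, rational interpolation recovers $u$ from finitely many translates $\sigma(u+c)$. ∎

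## 5 Conclusion

For the sigmoid and its relatives, exact computation with global activation is strictly weaker than with local activation, and recurrence does not close the gap. Deciding the sign of a simple circuit can require a number of exempt features that is only two less than the number of inputs. For ReLU, GELU, SiLU and softplus, predecessor form costs only a constant factor in depth and a polynomial in size.

Our proofs give an open set of wrong answers but no bound on its measure. It would be interesting to know how fast this measure can shrink with the number of layers. We have not treated the error function, or networks that mix the two types of activation. The symmetry restriction in the simulation by inner recurrence is a separate question that we do not address.

## AI Declaration

This paper was written by an AI system.

## A Appendix

### A.1 Proofs of Section 4.2

**Germs.** Let $\varphi$ be real analytic on a non-empty open set $U\subseteq\mathbb R^d$. Let $a'\in U$ and $a=(a',\varphi(a'))$.

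Write $\mathcal O$ for the ring of germs at $a$ of complex-valued real-analytic functions of $(\bar x,y)$. Write $\mathcal O'$ for the corresponding ring at $a'$ in the variables $\bar x$. Both are integral domains. Restriction to the graph of $\varphi$ is the homomorphism
$$\rho\colon\mathcal O\to\mathcal O',\qquad \rho g=g(\bar x,\varphi(\bar x)).$$

For a subset $S$ of either ring, $\operatorname{cl}(S)$ is the subring of germs that are algebraic over the field $\mathbb C(S)$. We regard the values on the branch that a program follows on input $a$ as elements of $\mathcal O$.

**Lemma 2.** *Let $f\colon\mathbb R^{d+1}\to\mathbb R$ equal $y-\varphi(\bar x)$ on $U\times\mathbb R$. For every total program there is $a'\in U$ with the following property. If no value on the branch of $a$ is a non-zero element of $\ker\rho$, then the program fails on $f$.*

*Proof.* Ignoring the branching conditions, each value at each node of the tree is an analytic function $g$ on an open set. There are countably many such functions.

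The domain of $g(\bar x,\varphi(\bar x))$ has countably many components. On each of them this function either vanishes identically or has a zero set of measure zero. Choose $a'$ outside all these null sets. Then $\rho g\ne0$ implies $g(a)\ne0$ for every value $g$ on the branch of $a$.

Under the hypothesis, each tested value is therefore the zero germ or is non-zero at $a$. In both cases the outcome of the test is constant near $a$. The branch is finite, so all inputs in a small ball around $a$ follow it and get the same label. That label is wrong on one side of the graph of $\varphi$.

The germ of $f$ is a non-zero element of $\ker\rho$, so it differs from each output germ $h$. Hence the product of the $h-f$ is non-zero on a dense open subset of the ball. Intersect this subset with the side on which the label is wrong. ∎

**Lemma 3.** *Let $\bar g$ be a tuple of real germs in $\mathcal O$, and let $h$ be an algebraic operation defined at $\bar g(a)$. Then $h(\bar g)\in\operatorname{cl}(\bar g)$.*

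*Proof.* Let $P(\bar v,h(\bar v))=0$ with $P(\bar v,T)\neq0$. Choose a multi-index $\alpha$ of least order such that $(\partial_{\bar v}^\alpha P)(\bar g,T)$ is a non-zero polynomial in $T$. One exists because $P\ne0$.

Apply $\partial^\alpha$ to the identity and substitute $\bar v=\bar g$. Every term other than $(\partial_{\bar v}^\alpha P)(\bar g,h(\bar g))$ has a factor $(\partial_{\bar v}^\beta\partial_T^jP)(\bar g,h(\bar g))$ with $|\beta|<|\alpha|$, and so vanishes. Hence $h(\bar g)$ is a root of $(\partial_{\bar v}^\alpha P)(\bar g,T)$. ∎

**Links.** Fix one of the two types. A *link* is a pair $(u,w)$ of germs with $w=e^u$ in the exponential case, or $u=e^w$ in the logarithmic case. We call $u$ its *argument* and $w$ its *result*. The set of results of a set $\Lambda$ of links is $\operatorname{res}\Lambda$.

Links form an abelian group, with product $(u+u',ww')$ in the exponential case and $(uu',w+w')$ in the logarithmic case. A *product* of links may have arbitrary integer exponents. The map $\rho$ sends links to links and respects products.

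A link is *constant* if its argument, or equivalently its result, is constant. Links are *independent* if no product with a non-zero exponent vector is constant. The definitions give two facts.

- **(L1)** If $\sigma$ has the fixed type and $g$ is a real germ, then $\sigma(g)$ is a rational function of the results of finitely many links whose arguments are polynomials in $g$.
- **(L2)** The results of a finite set of links are algebraic over the results of any maximal independent subset.

The *links of an activation step* are those that (L1) supplies for the values it activates. We use the following special case of Theorem 3 of Ax (1971).

**Ax's theorem.** *If $g_1,\dots,g_m\in\mathcal O'$ are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_m,e^{g_1},\dots,e^{g_m})\ \ge\ m+\operatorname{rank}(\partial g_i/\partial x_j),$$
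*where the rank is taken over the fraction field of $\mathcal O'$.*

We also use two standard facts about characteristic zero. Derivations extend uniquely to algebraic extensions. Elements of a field are algebraically independent over a subfield exactly when their differentials over that subfield are linearly independent (the Jacobian criterion).

Let $E$ be the smallest subset of $\mathcal O'$ that contains $\bar x$, satisfies $\operatorname{cl}(E)=E$, and contains the result of every link with argument in $E$. Call these links *$E$-links*. Let $W$ be the field generated over $\mathbb C$ by their results.

**Lemma 4.** *If $w_1,\dots,w_m$ are the results of independent $E$-links, then $\bar x,w_1,\dots,w_m$ are algebraically independent over $\mathbb C$. Consequently $\bar x$ is algebraically independent over $W$.*

*Proof.* Each element of $E$ is generated in finitely many steps. So the given links belong to a finite set of $E$-links whose arguments are all algebraic over $\bar x$ and the results of that set.

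Extend the given links to a maximal independent subset $(u_i,w_i)_{i\le M}$ of this set. By (L2), $\mathbb C(\bar x,\bar u,\bar w)$ is algebraic over $\mathbb C(\bar x,\bar w)$.

The gradients of $u_i$ and $w_i$ are non-zero multiples of each other. Let $r$ be the dimension of the span of all these gradients. Ax's theorem gives $\operatorname{trdeg}\mathbb C(\bar u,\bar w)\ge M+r$.

Choose $d-r$ coordinates whose gradients complete this span to the whole space. They are algebraically independent over $\mathbb C(\bar u,\bar w)$, because the gradient of an element algebraic over a set lies in the span of the gradients of that set. Hence $\operatorname{trdeg}\mathbb C(\bar x,\bar w)\ge M+d$, which proves the first claim. The second follows from the first and (L2). ∎

**Definition 6.**

- A set $S\subseteq\mathcal O$ is *faithful* if $\rho(S)\subseteq E$ and $\rho$ is injective on $\mathbb C[S]$.
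- A finite set $\Lambda$ of links in $\mathcal O$ is *rigid* if their restrictions are $E$-links, and every product of them with constant restriction is constant.
- A finite set $X\subseteq\mathcal O$ is *free* if it contains a transcendence basis $t_1,\dots,t_r$ of $\mathbb C(X)$ such that $\rho t_1,\dots,\rho t_r$ lie in $E$ and are algebraically independent over $W$.

**Lemma 5.**

*(a) If $S$ is faithful, so is $\operatorname{cl}(S)$.*

*(b) If $S$ is faithful, every finite set of links with arguments in $\operatorname{cl}(S)$ is rigid.*

*(c) If $\Lambda$ is rigid and $X$ is free, then $X\cup\operatorname{res}\Lambda$ is faithful.*

*Proof.* (a) A non-zero $g\in\operatorname{cl}(S)$ satisfies $b_0+b_1g+\dots+b_mg^m=0$ with $b_j\in\mathbb C[S]$. Since $\mathcal O$ is a domain, we may take $b_0\ne0$. Then $\rho b_0\neq0$. Applying $\rho$ to the relation shows that $\rho g$ is non-zero and algebraic over $\rho(S)$. In particular $\rho g\in E$.

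(b) The argument $u$ of any product lies in $\operatorname{cl}(S)$. By (a) we have $\rho u\in E$, and $\rho u=c\in\mathbb C$ implies $u=c$.

(c) Let $\bar t$ witness that $X$ is free. Let $\bar w$ be the results of a maximal independent subset of $\Lambda$. By rigidity, the restrictions of these links are independent $E$-links. So $\rho\bar w$ lies in $W$ and is algebraically independent by Lemma 4.

As $\rho\bar t$ is algebraically independent over $W$, the tuple $(\rho\bar t,\rho\bar w)$ is algebraically independent over $\mathbb C$. Thus $\{\bar t,\bar w\}$ is faithful. Its closure contains $X\cup\operatorname{res}\Lambda$ by (L2), so (a) applies. ∎

The next lemma shows that a single restricted step can constrain the whole remaining computation.

**Lemma 6.** *Consider an activation step on the branch of $a$ in a total program of the fixed type. Let $\Lambda_0$ be its links and $B$ the set of values it keeps. Suppose that $\Lambda_0$ is rigid, and that $B\cup\{g\}$ is free whenever $g$ is the argument of a product of links from $\Lambda_0$. Then all values available after this step lie in a faithful set, whatever the later steps keep.*

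*Proof.* List the links of the later activation steps in order as $\lambda_1,\dots,\lambda_N$. Put $\Lambda_j=\Lambda_0\cup\{\lambda_1,\dots,\lambda_j\}$. By (L1) and Lemma 3, the argument of $\lambda_{j+1}$ lies in $\operatorname{cl}(B\cup\operatorname{res}\Lambda_j)$. Likewise, all values in question lie in $\operatorname{cl}(B\cup\operatorname{res}\Lambda_N)$.

We show by induction that each $\Lambda_j$ is rigid. Suppose that $\Lambda_j$ is. For every $g$ as in the statement, Lemma 5(c) and (a) show that
$$S_g=\operatorname{cl}(B\cup\{g\}\cup\operatorname{res}\Lambda_j)$$
is faithful. In particular, $\rho\lambda_{j+1}$ is an $E$-link.

Write a product of links from $\Lambda_{j+1}$ as $\mu\nu$, where $\mu$ is a product from $\Lambda_0$ and $\nu$ is a product of $\lambda_1,\dots,\lambda_{j+1}$. Let $g$ be the argument of $\mu$. Then the argument of $\mu\nu$ lies in $S_g$. If its restriction is constant, it is therefore constant itself. So $\Lambda_{j+1}$ is rigid.

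Finally, apply Lemma 5(c) and (a) to $\Lambda_N$ and $B\cup\{g\}$, with $g$ the argument of the empty product. ∎

**Proof of Theorem 1.** Take $U=\mathbb R^d$ and choose $a'$ by Lemma 2. By (L1) and induction over the circuit, the germ of $\varphi$ lies in $E$. By the identity theorem it is not algebraic over $\mathbb C(\bar x)$. So $\{\bar x,y\}$ is faithful.

We claim that at every moment the list lies in $\operatorname{cl}(S)$ for some faithful $S$. This holds initially, and algebraic operations preserve it by Lemma 3.

The links $\Lambda$ of an activation step are rigid by Lemma 5(b). Hence $\operatorname{res}\Lambda$ is faithful by Lemma 5(c) with $X=\emptyset$. Nothing is kept, so the new list lies in $\operatorname{cl}(\operatorname{res}\Lambda)$. This proves the claim. By Lemmas 5(a) and 2, the program fails.

It remains to check that a single function $\sigma$ of the fixed type is not algebraic. The germ $\sigma(x)$ is non-constant and lies in $W$. A polynomial relation between $x$ and $\sigma(x)$ would make $x$ algebraic over $W$, contradicting Lemma 4. ∎

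**Proof of Theorem 2(a).** Put $s_i=\sigma(x_i)$ and $\varphi=s_0+\sum_{i=1}^kx_is_i$. Take $U=\mathbb R^{k+1}$ and choose $a'$ by Lemma 2.

The $s_i$ lie in $W$. As non-constant functions of distinct variables, they are algebraically independent. By Lemma 4, the tuple $(\bar x,s_0,\dots,s_k)$ is algebraically independent. Replacing $s_0$ by $\varphi$ does not change the field it generates. Therefore
$$\bar x,\ \varphi,\ s_1,\dots,s_k\quad\text{are algebraically independent over }\mathbb C. \tag{1}$$
In particular $\{\bar x,y\}$ is faithful, and so is $L=\operatorname{cl}(\bar x,y)$.

*Claim. Every $X\subseteq L$ with $|X|\le k$ is free.*

Let $t_1,\dots,t_r\in X$ be a transcendence basis, so $r\le k$. Let $M$ be the algebraic closure of $W(\bar x)$ in the fraction field of $\mathcal O'$. Through $\rho$ we identify the fraction field $K$ of $L$ with a subfield of $M$, so that $y$ becomes $\varphi$.

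The field $K$ is algebraic over $\mathbb C(\bar x,y)$. It thus carries the partial derivatives $\partial_0,\dots,\partial_k,\partial_y$. Define column vectors in $K^r$ by
$$c_j=(\partial_jt_i)_{i\le r},\qquad c_y=(\partial_yt_i)_{i\le r}.$$
By the Jacobian criterion, $c_0,\dots,c_k,c_y$ span $K^r$.

By Lemma 4, $M$ has derivations $\delta_0,\dots,\delta_k$ that vanish on $W$, with $\delta_jx_j=1$ and $\delta_jx_i=0$ for $i\ne j$. They satisfy $\delta_0\varphi=0$, and $\delta_j\varphi=s_j$ for $j\ge1$.

The derivations $\delta_j$ and $\partial_j+(\delta_j\varphi)\partial_y$ agree on $\mathbb C(\bar x,y)$, and hence on $K$. So the matrix $(\delta_jt_i)$ has columns
$$c_0,\quad c_1+s_1c_y,\quad\dots,\quad c_k+s_kc_y. \tag{2}$$

We show that this matrix has rank $r$. By (1), $s_1,\dots,s_k$ are algebraically independent over $K$. It therefore suffices to obtain rank $r$ after substituting elements of $K$ for them.

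- If $c_0,\dots,c_k$ span $K^r$, substitute $0$ for every $s_j$.
- Otherwise they span a subspace $H$ of dimension $r-1<k$, and $c_y\notin H$. Some $c_j$ with $j\geq1$ is then a linear combination of the other vectors among $c_1,\dots,c_k$. Substitute $1$ for $s_j$ and $0$ for the rest. The unchanged columns span $H$, and $c_j+c_y\notin H$.

Thus (2) has rank $r$. By the Jacobian criterion, $\rho t_1,\dots,\rho t_r$ are algebraically independent over $W$. They lie in $E$ because $L$ is faithful. This proves the claim.

All values before the first activation step lie in $L$. If the branch has no such step, Lemma 2 applies at once.

Otherwise, the links of the first step are rigid by Lemma 5(b), and the argument $g$ of any product of them lies in $L$. The set $B\subseteq L$ of kept values has at most $k-1$ elements. So $B\cup\{g\}$ is free by the claim. Lemmas 6 and 2 now show that the program fails. ∎

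**Proof of Theorem 2(b).** Take nodes $c,o,r,q_0,\dots,q_k,p_1,\dots,p_k$. The edges are $cq_0$, $co$ and $or$, together with $cp_i$ and $p_iq_i$ for $1\le i\le k$. Place $x_i$ on $q_i$ and $p_i$, place $y$ on $r$, and place $0$ on $c$ and $o$.

Following Barlag et al. (2026), attach leaves with feature $0$ so that the named nodes have distinct degrees greater than $1$. Each named node can then use its own node circuit.

Nodes not mentioned in a layer copy their feature before the activation is applied. The features of the leaves are known constants, and so are those of $c$ and $o$ until they are assigned below. Such constants are subtracted from every neighbour sum.

1. Apply $\sigma$, exempting $p_1,\dots,p_k$.
2. Each $p_i$ multiplies its feature by its neighbour sum and obtains $x_i\sigma(x_i)$.
3. Node $c$ takes its neighbour sum, which is $\varphi(\bar x)$. Apply $\sigma$, exempting $r$.
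4. Node $c$ negates its feature.
5. Node $o$ takes its neighbour sum, which is $\sigma(y)-\sigma(\varphi(\bar x))$.

Layers 2, 4 and 5 use the identity as activation. Since $\sigma$ is strictly increasing, the final feature of $o$ is positive exactly when $f_k>0$. ∎

**Proof of Theorem 3.** Regard the network as a program. On each branch it halts or performs an activation step within one period, and its circuits are not recurrent. So the part of the tree preceding the first activation steps is finite, and all values in it are polynomials in $x,y$.

Let $D\ge1$ bound the degrees of these values and of the arguments of the links of all first activation steps. Fix an integer $m>D$, and put $U=(m-1,m)$ and $\varphi(x)=x^m$. Then $f_{\mathrm{pow}}=y-\varphi(x)$ on $U\times\mathbb R$. Choose $a'$ by Lemma 2.

The map $\rho$ sends $x^iy^j$ to $x^{i+mj}$. It is therefore injective on the vector space $V$ of polynomials of degree at most $D$. So no value before the first activation step is a non-zero element of $\ker\rho$. If the branch of $a$ has no such step, Lemma 2 applies.

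Otherwise, let $\Lambda_0$ be the links of its first activation step. In the exponential case arguments add, so the argument $g$ of any product from $\Lambda_0$ lies in $V$. Hence $\rho g\in\mathbb C[x]\subseteq E$, and $\rho g$ is constant only if $g$ is. This shows that $\Lambda_0$ is rigid.

If $g$ is not constant, then $\rho g$ is a non-constant polynomial in $x$, which is transcendental over $W$ by Lemma 4. So $\{g\}$ is free in either case. Lemma 6 with $B=\emptyset$ and Lemma 2 complete the proof. ∎

### A.2 Proofs of Section 4.3

**Proof of Theorem 4.** Take an underlying circuit of size $s$ and depth $\Delta\ge1$. Replace gates that do not depend on a memory gate by constants. If a constant $c$ is needed as an output, a halting gate or a predecessor of a memory gate, compute it as $c+0\cdot v$ from a memory gate $v$.

Split each depth into one level per gate type. As $\mathcal A$ is finite, this gives $O(\Delta)$ levels. We carry every value across every later level as follows.

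- Across an addition or multiplication level, use a gate of that type with fan-in one.
- Across a level of $\sigma$-gates with $\sigma$ transparent, carry $u$ as $Q(\sigma(p_1(u)),\dots,\sigma(p_r(u)))$. The $\sigma$-gates of this expression lie on that level. Evaluate the $p_j$ and $Q$ on a constant number of new addition and multiplication levels just before and after it. All other values cross the new levels by the first rule. By Example 2, this rule also covers $\tau$-levels.
- If $\sigma$ is only transparent with division, proceed in the same way. Evaluating $Q$ now needs one new $\tau$-level, which the other values cross by the second rule.

Finally, append an addition level holding a copy of every value. Take the halting gates and the predecessors of the memory and output gates from this level.

The resulting circuit is in predecessor form, with depth $O(\Delta)$ and size $O(s\Delta)$. In each iteration its memory, halting and output values equal the original ones. The halting function is therefore unchanged. ∎

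**Proof of Theorem 5.** If (2) fails, then $\sigma$ is of exponential type. By Lemma 1 and Theorem 1, no circuit in predecessor form computes $y-\sigma(x)$. So (1) fails.

Now assume (2). By Theorem 4, it suffices to show that $\sigma$ is transparent with division. Write $z=e^u$, and consider the fields of functions
$$K=\mathbb R\bigl(\sigma(u+c):c\in\mathbb R\bigr)\ \subseteq\ K'=\mathbb R(u,z).$$
We first show that $u\in K$.

Define polynomials over $K'$ by $A^*(X,Y)=A(u+X,zY)$ and $B^*(X,Y)=B(u+X,zY)$. They are coprime and have the same total degrees as $A$ and $B$. Consider the homogeneous linear system
$$\sigma(u+c)\,B'(c,e^c)=A'(c,e^c)\qquad(c\in\mathbb R).$$
Its unknowns are the coefficients of polynomials $A',B'$ with $\deg A'\le\deg A$ and $\deg B'\le\deg B$. The system has coefficients in $K$, and $(A^*,B^*)$ solves it over $K'$.

For any solution over $K'$, the polynomial $A^*B'-A'B^*$ vanishes at all points $(c,e^c)$. No non-zero real polynomial does so. Expanding the coefficients in an $\mathbb R$-basis of $K'$ therefore gives $A^*B'=A'B^*$. By coprimality and the degree bounds, $(A',B')$ is a scalar multiple of $(A^*,B^*)$.

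The solution space is thus one-dimensional. Since the system is defined over $K$, this space is spanned by a vector over $K$. Hence all ratios of coefficients of $A^*$ and $B^*$ lie in $K$.

By (2), some power $z^j$ occurs in $A$ or $B$ with a coefficient $\alpha u^m+\beta u^{m-1}+\cdots$, where $m\ge1$ and $\alpha\ne0$. In $A^*$ or $B^*$, respectively, the coefficient of $X^mY^j$ is $\alpha z^j$. That of $X^{m-1}Y^j$ is $(m\alpha u+\beta)z^j$. Their ratio lies in $K$, so $u\in K$.

It follows that $N(u)=uD(u)$, where $N$ and $D$ are polynomials in finitely many translates $\sigma(u+c)$ and $D$ is not identically zero. The analytic function $D$ has at most countably many real zeros. Choose $h\in\mathbb R$ such that $D(u)$ and $D(u+h)$ have no common zero. Then, for every real $u$,
$$u=\frac{N(u)D(u)+\bigl(N(u+h)-hD(u+h)\bigr)D(u+h)}{D(u)^2+D(u+h)^2},$$
and the denominator is positive. So $\sigma$ is transparent with division. ∎
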